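# A Quadratic Sparsity Threshold for Locally Private Truth Inference with Bounded VC Dimension on the Crowd's Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowd workers answer few tasks, and both their answers and their choice of tasks can be sensitive. We ask how many answers per worker are needed for truth inference under local differential privacy (LDP). The requester knows a finite class $H$ of candidate binary truths. Each worker answers $k$ tasks drawn independently from an unknown distribution, and error is measured under that distribution. We assume that $H$ has VC dimension at most $d$ on its support.

For fixed $d$, accuracy and privacy budget, we prove that a crowd of size polynomial in $\log|H|$ suffices in the worst case exactly when $k$ exceeds a threshold of order $d^2$. With $k=O(d^2)$, one private bit per worker in a single round is enough. With $k\le\lfloor d/4\rfloor^2$, there are classes for which every protocol needs $\exp(\Omega_d(\sqrt{\log|H|}))$ workers. This holds even with unlimited interaction, error-free workers and only per-answer privacy. The hard classes have small VC dimension on the support, but not on their very large task universe.

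## I. Introduction

A crowdsourcing platform collects answers from many workers, each of whom sees a tiny share of the tasks. Sun, Dong, Wang, Yu and Qin [1] asked for truth inference that stays accurate on such data when the requester is untrusted and even the missing (NULL) answers are private. They proposed that the requester publish task profiles, and that each worker fit a model locally and send one perturbed message. Their proposal raises a basic question: *how sparse can the answers be before no private protocol can exploit the structure of the tasks?*

We describe that structure by a finite class $H$ of candidate truths, and write $N=\log_2|H|$. Let $d$ be the VC dimension of $H$ on the tasks that the crowd may answer. At constant accuracy, one error-free worker can learn the truth from $O(d)$ answers. A trusted curator can learn it privately from $O(N)$ answers [2]. Reaching $\mathrm{poly}(N)$ workers without a trusted curator poses two challenges.

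**Challenge 1: the answered tasks are hidden.** The requester must learn where the crowd works from private reports alone. Feldman and Ghazi [3] showed that with fewer than $d$ examples per user, this can take $|H|^{\Omega_d(1)}$ users.

**Challenge 2: accurate workers need not agree.** LDP lets the requester find a model that many workers propose. However, two workers can fit equally accurate models and almost never fit the same one. Ghazi, Kumar and Manurangsi [4] obtain agreement for every finite class from $\tilde O(N^3)$ examples per user. That workload grows with the class.

**Contributions.** We determine the necessary workload up to a constant factor, for binary answers and independently drawn tasks. It is $\Theta(d^2)$.

First, we show that $k\le\lfloor d/4\rfloor^2$ answers per worker can force $\exp(\Omega_d(\sqrt N))$ workers (Theorem 1). For large $d$, each of these workers has far more answers than it needs to learn the truth alone.

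Second, we give a one-round, one-bit mechanism that uses $O(d^2)$ answers per worker and $N^{C(d)}$ workers at constant accuracy and privacy budget (Theorems 3 and 4). It needs no knowledge of the task distribution or of worker quality. In particular, every class of VC dimension $d$ on $n$ tasks needs only $(\log n)^{O_d(1)}$ such workers.

Third, we show that the exponent must depend on $d$: it is at least $2d-4$ for every fixed $k$ (Theorem 2).

Two restrictions matter. The lower bounds use a universe of $2^{|H|}$ tasks, and $H$ has dimension at most $d$ only on the crowd's support. Also, our exponent $C(d)$ comes from Ramsey theory and is very large, so we make no practical claim and report no experiments.

Sections II and III give the background and the model. Section IV proves the lower bounds, and Section V presents the mechanism. Section VI covers related work, and Section VII concludes.

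## II. Background

| Symbol | Meaning |
|---|---|
| $m$, $k$ | number of workers, answers per worker |
| $H$, $N$ | candidate truths, $N=\log_2\lvert H\rvert\ge2$ |
| $D$ | unknown task distribution |
| $d\ge1$ | bound on the VC dimension of $H$ on $\operatorname{supp}D$ |
| $\mu$ | the truth |
| $\epsilon$, $\alpha$ | privacy budget, accuracy |

### A. Local Differential Privacy

In a protocol, the requester questions workers in finitely many steps. It may use public randomness, choose questions adaptively and return to earlier workers. The protocol is *$\epsilon$-LDP* if replacing one worker's entire record changes the probability of any transcript by a factor of at most $e^\epsilon$.

The weaker *$\epsilon$-cell LDP* of [1] concerns protocols defined on all answer vectors, with one cell per task. It imposes the same bound only when one cell changes, possibly to or from NULL. Two vectors with at most $k$ answers each differ in at most $2k$ cells. On such data, $\epsilon$-cell LDP therefore implies $2k\epsilon$-LDP.

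### B. Tools

We use the following known results.

**(F1)** [5] A class of VC dimension $d$ has at most $n^d+1$ patterns on $n$ tasks. The tasks give at most $|H|^{2^{d+1}}$ different columns $(h(x))_{h\in H}$.

**(F2)** [6] Under any distribution, such a class has a subset that approximates every member within disagreement probability $\gamma$. Its size is bounded in terms of $d$ and $\gamma$ only.

**(F3)** [7] (a) Suppose a set family has at most $\Gamma$ traces on any $2n$ points. With probability at least $1-4\Gamma e^{-n\gamma^2/8}$, all its empirical frequencies on $n$ independent samples are within $\gamma$ of their means. (b) Suppose its VC dimension is at most $d$ and $n\ge c_0d\gamma^{-1}\log(2/\gamma)$, for an absolute constant $c_0$. With probability at least $0.9$, every member of mass above $\gamma$ contains at least $\gamma n/2$ samples.

**(F4)** [8] Consider a forest of $t$ complete binary trees of height $J$, ordered from left to right. The *shape* of a leaf set lists, for each tree, the ordered binary tree formed by its leaves and their lowest common ancestors. A *copy of height $j$* is a leaf set in one tree whose shape is complete of height $j$. For all $t,j,q,c$ there is a $J$ with the following property. For any $c$-coloring of the sets of at most $q$ leaves, each tree has a copy of height $j$ such that, within the union of these copies, color depends only on shape. The cited theorem treats one tree and one shape. The form stated here follows by the standard product Ramsey argument, repeated for each shape.

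**(F5)** [9] Let $G$ lie in a product of $s\ge2$ probability spaces. Its measure to the power $s-1$ is at most the product of the measures of the $s$ projections that each omit one factor.

**(F6)** [10] If $(U,U')$ has law $q$, its squared maximal correlation is at most
$$\sum_{u,u'}\frac{q(u,u')^2}{q(u)q(u')}-1.$$
The maximal correlation is unchanged when the pair is replaced by any finite number of independent copies.

## III. Preliminaries

### A. Crowdsourcing Framework

The task universe is finite, and $H$ is a public class of functions from tasks to $\{0,1\}$. Workers are independent. Each has a private type, drawn from a common unknown law, which describes its quality.

Independently of its type, a worker draws tasks $x_1,\dots,x_k$ independently from $D$. Its answer $a_j$ is drawn from a law that depends only on its type and on $x_j$. Its *record* is $((x_j,a_j))_{j\le k}$. Its answer vector holds the first answer to each drawn task and is NULL elsewhere.

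The crowd has *dimension at most $d$* if $H$ shatters no $d+1$ tasks of $\operatorname{supp}D$. It is *error-free* if some $\mu\in H$ always gives $a_j=\mu(x_j)$.

### B. Problem Definition

For a binary labeling $g$ of the tasks, let
$$R(g)=\Pr[g(x_1)\ne a_1],\qquad \mathrm{MAE}(g)=\Pr_{x\sim D}[g(x)\ne\mu(x)].$$
Suppose that $\mu\in H$ and that, on every task, a random worker is right with probability at least $(1+\beta)/2$. Then $R(g)-R(\mu)\ge\beta\,\mathrm{MAE}(g)$. So for $\beta>0$, excess risk $\alpha$ gives $\mathrm{MAE}\le\alpha/\beta$.

**Problem statement.** A protocol *solves* $(H,d)$ if, for every error-free crowd of dimension at most $d$, it outputs a labeling with $\mathrm{MAE}\le1/4$ with probability at least $0.9$. The labeling need not belong to $H$. Let $k^*(d)$ be the least $k$ for which there is a $C$ such that every $(H,d)$ is solved by a $1$-LDP protocol with at most $N^C$ workers.

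### C. The Results in a Nutshell

Theorems 1, 3 and 4 give
$$\lfloor d/4\rfloor^2<k^*(d)\le O(d^2).$$

Both bounds come from one question. Give the candidates priorities, and let a worker select the highest-priority candidate that fits some labeling of its tasks. Can workers with disjoint tasks select the same candidate?

Below the threshold, we construct priorities with few levels under which this never happens, except for a trivial candidate. Turning the priorities into frequencies then defeats every protocol. Above the threshold, we show that for any priorities with few levels and few ties, some accurate candidate is selected with noticeable probability.

## IV. Limits of All LDP Approaches

### A. From Ranked Families to Hard Crowds

Let $M$ be even. A *ranked family* is a finite set $\mathcal S$ of states. Each state $s$ has a subset $\operatorname{set}(s)\subseteq[M]$ and a rank in $\{0,\dots,L\}$. Two states *agree on* a tuple $T$ if their sets contain the same entries of $T$.

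Call a pair $T,T'\in[M]^k$ *safe* if every state with a nonempty set agrees with some state of lower rank on $T$ or on $T'$.

**Lemma 1.** *Suppose a ranked family satisfies the following conditions.*

1. *Its sets have VC dimension at most $d$, and one of them is $\{1,\dots,M/2\}$.*
2. *The reflection $i\mapsto M+1-i$ induces a rank-preserving permutation of its states.*
3. *Independent uniform $T,T'\in[M]^k$ are safe with probability at least $1-p$.*

*Then for every integer $N\ge(2L+4)\log_2(|\mathcal S|M)$ there is a class $H$ of size $2^N$ such that any $\epsilon$-LDP protocol solving $(H,d)$ has*
$$m\ge\frac{e^{-3\epsilon}}{7(p+1/M)}.$$

**Proof.** *The instance.* Put $\lambda=(|\mathcal S|M)^{-2}$, and let $\pi(s)\propto\lambda^{\operatorname{rank}(s)}$. Tasks are the vectors $x\in\{0,1\}^{2^N}$, and $H$ consists of the coordinate functions.

Draw $\theta=(s_j)_{j\le2^N}$ with independent entries from $\pi$. For $i\in[M]$, define a task by $x^{(i)}_j=\mathbf 1[i\in\operatorname{set}(s_j)]$. A worker draws $k$ uniform positions $i$, and answers $\mathbf 1[i\le M/2]$ on $x^{(i)}$.

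This crowd has dimension at most $d$. It is error-free whenever some $s_j$ has the set $\{1,\dots,M/2\}$. Every state has probability at least $\lambda^L/|\mathcal S|\ge5\cdot2^{-N}$, so this happens with probability above $0.99$.

*Safe pairs are nearly uncorrelated.* Fix a safe pair. Let $q$ be the joint law of the traces of $s\sim\pi$ on $T$ and $T'$. In the sum of (F6), the term for two empty traces is at most $1$.

For any other possible pair $(u,u')$, let $s$ be a state of least rank with these traces. Then $q(u,u')\le|\mathcal S|\pi(s)$. By safety, one of the marginals $q(u),q(u')$ is at least $\pi(s)/\lambda$. The other is at least $q(u,u')$. The term is therefore at most $|\mathcal S|\lambda$.

There are at most $|\mathcal S|$ such terms. By (F6), the maximal correlation between the records obtained from $T$ and from $T'$, over random $\theta$, is at most $\sqrt{|\mathcal S|^2\lambda}=1/M$.

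*The transcript hardly depends on $\theta$.* As usual [11], the probability or density of a transcript $\Pi$ factors as
$$f_0(\Pi)\prod_i f_i(\text{record}_i;\Pi).$$
For each possible $\Pi$, privacy implies that the values of $f_i(\cdot;\Pi)$ lie within a factor $e^\epsilon$ of each other.

Let $P_\theta$ be the law of the transcript. Let $Q$ be its law when each worker uses its own independent instance. Then $P_\theta/Q=\prod_i\varphi_i$, where
$$\varphi_i(\theta,\Pi)=\frac{\mathbb E[f_i(\text{record};\Pi)\mid\theta]}{\mathbb E f_i(\text{record};\Pi)}\ge e^{-\epsilon}.$$
The expectations here are over a fresh record, with $\Pi$ fixed.

For fixed $\Pi$, the variance of $\varphi_i$ over $\theta$ is an average, over $T$ and $T'$, of covariances of functions with values in $[0,e^\epsilon]$. Hence
$$\mathbb E_\theta(\varphi_i-1)^2\le(p+1/M)e^{2\epsilon}/4.$$
Also $\mathbb E_Q\varphi_i=1$, because $Q\varphi_i$ is the transcript law when only worker $i$ uses $\theta$. The inequality $-\ln\varphi\le(1-\varphi)+(1-\varphi)^2/\varphi$ now gives
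$$\mathbb E_\theta\,\mathrm{KL}(Q\|P_\theta)\le m\,e^{3\epsilon}(p+1/M)/4.\tag{1}$$

*The error.* Consider the fraction of positions $i$ at which the output labels $x^{(i)}$ differently from $\mathbf 1[i\le M/2]$. By condition 2, $x^{(i)}$ and $x^{(M+1-i)}$ have the same law. Under $Q$ the output is independent of $\theta$, so this fraction has mean $1/2$.

For a solving protocol, its mean under $P_\theta$, averaged over $\theta$, is at most $0.25+0.1+0.01$. The average total variation distance is thus at least $0.14$. By Pinsker's inequality, the left side of (1) is at least $2(0.14)^2$, which proves the bound. ∎

### B. Fewer than Quadratically Many Answers

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge4$ and $k\le\lfloor d/4\rfloor^2$. For every integer $N$ that is large enough in terms of $d$, there is a class $H$ of size $2^N$ such that every $\epsilon$-LDP protocol solving $(H,d)$ has*
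$$m\ge\exp\big(c\sqrt{N/d^5}-3\epsilon\big).$$
*Under $\epsilon$-cell LDP, the same holds with $6k\epsilon$ in place of $3\epsilon$.*

**Proof.** Let $a=\lfloor d/4\rfloor$. A state is a pair $(G,E)$ of subsets of $[M]$, where $G$ has $j(G)\le a$ maximal intervals and $|E|\le a$. Its set is $G\cup E$. This is a union of at most $2a$ intervals, so the VC dimension is at most $4a\le d$.

Put $\psi(0)=0$ and $\psi(n)=1+\lceil2a^2\ln n\rceil$ for $n\ge1$. Define
$$\operatorname{rank}(G,E)=(a+1)^2\psi(|G|)+(a+1)j(G)+|E|.$$
Conditions 1 and 2 of Lemma 1 hold. We claim that any two tuples $T,T'$ with no common entry are safe.

If $E\ne\emptyset$, take any element of $E$. One of the two tuples misses it. Deleting it lowers the rank and preserves the trace on that tuple.

If $E=\emptyset$ and $G\neq\emptyset$, we choose an interval $I\subseteq G$ that contains at most $a$ entries of $T$. The state $(G\setminus I,\,T\cap I)$ then agrees with $(G,\emptyset)$ on $T$. There are two cases.

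- Suppose $j(G)=a$. Since $k\le a^2$, one of the $a$ maximal intervals can serve as $I$. The rank changes by at most $-(a+1)+a<0$.
- Suppose $j(G)<a$. If $|G|\ge a^2$, the longest interval contains $a$ disjoint intervals of length $\lfloor|G|/a^2\rfloor$, and one of these can serve as $I$. Otherwise, let $I$ be a single point. In both situations $|I|\ge|G|/(2a^2)$, so $\psi$ drops by at least one, while $j$ grows by at most one. The rank changes by at most $-(a+1)^2+(a+1)+a<0$.

Thus we may take $p=k^2/M$. We also have $|\mathcal S|\le(M+1)^{3a}$ and $L=O(a^4\log M)$. Lemma 1 applies once $N$ exceeds a constant times $a^5\log^2M$. Choosing the largest permitted even $M$ proves the first claim. The second follows from Section II-A. ∎

### C. More Answers per Worker

**Theorem 2.** *Let $d\ge3$ and $k\ge1$. For every integer $N$ that is large enough in terms of $d$, there is a class $H$ of size $2^N$ such that every $\epsilon$-LDP protocol solving $(H,d)$ has*
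$$m\ge c_d\,e^{-3\epsilon}\,k^{-(2d-2)}(N/\log N)^{2d-4},$$
*where $c_d>0$ depends only on $d$.*

**Proof.** Let $a=d-2$. For an even $b$, split $M=b^{2a}$ positions into $b$ equal intervals. A state is a pair $(G,E)$, where $G$ consists of the first $j$ or the last $j$ intervals and $|E|\le a$. Its set is $G\cup E$, and its rank is $(a+1)j+|E|$.

No set has the pattern $0,1,\dots,1,0$ on $a+3$ positions, so the VC dimension is at most $d$.

Disjoint tuples are safe if one of them has at most $a$ entries in each interval. Indeed, if $E\neq\emptyset$ we delete an element as before. Otherwise we replace the innermost interval of $G$ by that tuple's entries in it. Hence we may take
$$p=k^2/M+(k^{a+1}b^{-a})^2.$$
Lemma 1 applies once $N\ge C_d\,b\log b$. Take the largest permitted even $b$. ∎

## V. Priority Hashing (PH) Perturbation

Fix $d$ and $\alpha\in(0,1/2]$. In this section, constants may depend on $d$ and $\alpha$. Let $t=O(d\alpha^{-1}\log(2/\alpha))$ satisfy $\alpha t/4>2d$ and the condition of (F3b) for $\gamma=\alpha/2$. Put
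$$A=6d,\qquad k_0=2(A+1)(t+A)+1=O\big(d^2\alpha^{-1}\log(2/\alpha)\big).$$
The implied constants in $t$ and $k_0$ are absolute.

Suppose each $h\in H$ has a positive integer priority $w(h)$. For a tuple of tasks $x$ with labels $\sigma$, let $\operatorname{Top}(x,\sigma)$ be the set of highest-priority candidates consistent with $(x,\sigma)$. The threshold $\vartheta$ below is fixed in the proof of Theorem 4.

**Algorithm 1: Priority hashing**

1. The requester publishes independent priorities with $\Pr[w(h)=j]=2^{-j}$ for $j\ge1$. For each worker $i$, it also publishes an independent uniform function $s_i:H\times\{0,1\}\to\{\pm1\}$.
2. Worker $i$ draws a uniform $r\in\{1,\dots,k_0-1\}$ and a uniform $\sigma\in\{0,1\}^r$. It selects a uniform $g\in\operatorname{Top}((x_1,\dots,x_r),\sigma)$. If this set is empty, it selects a fixed candidate.
3. The worker forms the item $o_i=(g,\mathbf 1[g(x_k)\ne a_k])$. It sends $Z_i=s_i(o_i)$ with probability $e^\epsilon/(1+e^\epsilon)$, and $Z_i=-s_i(o_i)$ otherwise.
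4. The requester computes $\hat f(o)=\sum_iZ_is_i(o)/(m\tanh(\epsilon/2))$ and $\hat f(h)=\hat f(h,0)+\hat f(h,1)$. Among candidates with $\hat f(h)\ge\vartheta/2$, it returns an $\hat h$ minimizing $\hat f(h,1)/\hat f(h)$. If there is none, it returns any candidate.

**Theorem 3.** *PH is $\epsilon$-LDP.*

**Proof.** For every record, each value of $Z_i$ has probability between $1/(1+e^\epsilon)$ and $e^\epsilon/(1+e^\epsilon)$. ∎

**Theorem 4.** *There is a $C=C(d,\alpha)$ with the following property. Let $0<\epsilon\le1$, $k\ge k_0$ and $m\ge N^C/\epsilon^2$. For every crowd of dimension at most $d$, with probability at least $0.9$,*
$$R(\hat h)\le\min_{h\in H}R(h)+\alpha.$$

If $H$ has VC dimension $d$ on a universe of $n$ tasks, then $N=O(d\log n)$ by (F1). This gives the polylogarithmic bound stated in the introduction.

The main step is the next proposition. Fix $h^*\in H$, and call $h$ *accurate* if $D(h\ne h^*)\le\alpha/2$. All tasks below lie in $\operatorname{supp}D$, where $H$ has VC dimension at most $d$.

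**Proposition 1.** *Suppose all priorities are at most $w_{\max}$, where $w_{\max}\ge2$. Suppose also that $|\operatorname{Top}(x,\sigma)|\le\kappa$ for all tuples of length below $k_0$. Then there are $r<k_0$, $\sigma\in\{0,1\}^r$ and an accurate $h$ such that*
$$D^r\{x:h\in\operatorname{Top}(x,\sigma)\}\ge(\kappa w_{\max})^{-C_0},$$
*for a constant $C_0$.*

We prove this by placing tasks on the leaves of a random forest, so that nearby leaves carry similar tasks. We then find a few labeled leaves whose selected candidate survives resampling.

### A. A Random Forest of Tasks

**Lemma 2.** *For each $\eta>0$ there is a $B=B(d,\eta)$ such that every distribution $\nu$ on $\operatorname{supp}D$ is an average of distributions $\nu_1,\dots,\nu_B$ with*
$$\frac1B\sum_c2\,\nu_c(h=0)\,\nu_c(h=1)\le\eta\qquad\text{for all }h\in H.\tag{2}$$

**Proof.** Take the subset $H_0$ from (F2) with $\gamma=\eta/4$. Order the tasks so that those with the same values under $H_0$ are consecutive. Cut their mass into $B$ equal consecutive parts, splitting atoms when needed.

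At most $2^{|H_0|}$ parts contain tasks distinguished by $H_0$. Two independent draws from a common random part are therefore separated by $h$ with probability at most $\eta/2+2^{|H_0|}/B$. Take $B$ large enough. ∎

Apply Lemma 2 recursively, starting from $D$. This gives a distribution $D_y$ for every word $y$ over $[B]$. Each $D_y$ is the average of its extensions $D_{yc}$, so $D_y\le B^{|y|}D$ pointwise.

Take $t$ complete binary trees of height $J$, and an integer $\Lambda\ge1$. Using fresh randomness at each node, proceed as follows.

- An internal node $u$ of depth $j\in\{0,\dots,J-1\}$ receives a uniform length $\ell_u\in\{j\Lambda+1,\dots,(j+1)\Lambda\}$.
- It receives a word $y_u$ of that length, obtained by extending its parent's word with uniform letters. A root extends the empty word.
- A leaf $v$ with parent $u$ receives a task $z_v\sim D_{y_u}$.

The trees are independent, and every leaf has law $D$. Given $y_u$, every leaf below $u$ has law $D_{y_u}$. For any leaf set $P$,
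$$\operatorname{law}(z_P)\le B^{J\Lambda|P|}D^{|P|}.\tag{3}$$
This remains true conditionally on any of the lengths and words. By (2) and concavity, a fixed $h$ separates two fixed leaves of one tree with probability at most $\eta$.

**Lemma 3.** *Fix $J$, and let $\eta$ be small enough in terms of $d,t,J$. With probability at least $3/4$, both of the following hold.*

1. *$h^*$ is constant on each tree.*
2. *Every $h$ that agrees with $h^*$ on some leaf of every tree is accurate.*

**Proof.** The first statement fails with probability at most $t2^J\eta$.

By (F3b), with probability at least $0.9$, every inaccurate $h$ differs from $h^*$ at the first leaf of more than $2d$ trees. It remains to show that, with probability tending to one as $\eta\to0$, no $h$ is nonconstant on $q=2d+1$ trees.

By a union bound, we may fix $q$ trees and a pair of leaves in each. Draw $n=\lfloor1/\eta\rfloor$ independent copies of each pair of tasks. By (F1) and (F3a), with probability $1-o(1)$, every $h$ separates only $O(\sqrt{n\log n})$ copies of each pair.

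There are $O(n^d)$ patterns on all these tasks. So among the $n^q$ ways to select one copy of each pair, only
$$O\big(n^d(n\log n)^{q/2}\big)=o(n^q)$$
have all $q$ pairs separated by a single $h$. Each selection has the law of the original pairs, which proves the claim. ∎

Read the values of a candidate along a copy from left to right. A *change* is a pair of consecutive leaves with different values.

**Lemma 4.** *For every $J_0$ there is a $J$ with the following property. For any assignment of tasks to the leaves, each tree contains a copy of height $J_0$ such that every $h\in H$ has at most $A=6d$ changes in total within these $t$ copies.*

**Proof.** Let $q=2A+d+3$. Color each set of at most $q$ leaves by the set of patterns that $H$ realizes on it. By (F4), there are copies of height $\max(J_0,q)$ within which the realized patterns depend only on shape. It suffices to prove the bound for these copies.

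Suppose $h$ has more than $A$ changes. Choose a leaf set $Q$ on which $h$ alternates within each tree and has exactly $A+1$ changes. Omit trees that contribute no change. Then $6d<|Q|\le2A+2$.

In the shape of $Q$, let $n_i$ count the internal nodes with exactly $i$ leaf children. Then $|Q|=2n_2+n_1$ and $n_0\le n_2$. The nodes with one leaf child form at most $n_0+n_2\le2n_2$ maximal vertical paths.

At least half of their leaves hang on one side, say the left. Delete those that hang on the right. On each path, pair off successive remaining leaves. Each such pair was consecutive in $Q$, so it has opposite labels.

We obtain at least $(n_1/2-2n_2)/2$ pairs. Adding the $n_2$ sibling pairs gives at least $\max(n_2,n_1/4)>d$ disjoint pairs with opposite labels. Keep $d+1$ of them.

For each kept pair $(u,v)$, enlarge the current shape by a leaf $z$ between $u$ and $v$. For a sibling pair, replace $v$ by the siblings $(z,v)$. For a path pair, hang $z$ on the same side, between the parents of $u$ and $v$. The enlarged shape has at most $q$ leaves, so it occurs within the copies.

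Deleting either $u$ or $v$ from each triple restores the previous shape, on which the pattern of $h$ is realizable. These choices independently put each $z$ in the role of $u$ or of $v$. The $d+1$ new leaves are therefore shattered, a contradiction. ∎

### B. Stability or Isolation

Let $\operatorname{top}(x,\sigma)$ be the first member of $\operatorname{Top}(x,\sigma)$ in a fixed order, if there is one. For a constant $\tau>0$, put
$$\rho=\tfrac12\tau^2B^{-J\Lambda2^J}.$$
For a leaf set $P$ with labels $\sigma$, call $h=\operatorname{top}(z_P,\sigma)$ *stable at* $K\subseteq P$ if
$$D^{|K|}\big\{x_K:\ h\in\operatorname{Top}((z_{P\setminus K},x_K),\sigma)\big\}\ge\rho.$$
The next lemma is where the small number of priority levels is used.

**Lemma 5.** *Fix $J$ and $\delta>0$. Choose $\tau$ and then $\eta$ small enough, and let $\Lambda=\lceil\eta^{-2}\ln(w_{\max}+1)\rceil$. Fix $P$, $\sigma$ and a node $u$ with internal children $u',u''$. Suppose that $P$ has no leaf below $u''$. Suppose also that its leaves below $u'$ form a nonempty set $K$, all labeled $b$.*

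*Then, except with probability $\delta$, the following holds. If $h=\operatorname{top}(z_P,\sigma)$ exists, it is stable at $K$, or it equals $1-b$ on every leaf below $u''$.*

**Proof.** Let $\omega$ be the priority of $h$, or $0$ if $h$ does not exist. Let $\mathcal G$ consist of all lengths except $\ell=\ell_u$, together with all words and tasks outside the subtree of $u$. Write $y=y_{u'}$.

Given $\mathcal G$, the pair $(y,z_K)$ is independent of $\ell$, and $y_u$ is the prefix of $y$ of length $\ell$. Let $\mathcal F=(\mathcal G,\ell,y_u)$, and let $c$ be the next letter of $y$. Summing the chain rule over the $\Lambda$ possible lengths gives
$$I(\omega;c\mid\mathcal F)\le\ln(w_{\max}+1)/\Lambda\le\eta^2.$$
Let $\Delta$ be the average, over $c\in[B]$, of the total variation distance between the law of $\omega$ given $(\mathcal F,c)$ and its law given $\mathcal F$. Pinsker's inequality gives $\mathbb E\Delta\le\eta$.

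Draw a copy $(c',z'_K,\omega')$ of $(c,z_K,\omega)$, conditionally independent given $\mathcal F$. Write $\Pr'$ for probability over this copy, and put $\Phi=\Pr'[\omega'\le\omega]$. Then $\Pr[\Phi<\tau]\le\tau$.

When $h$ exists, let $g_c=D_{y_uc}(h=b)$. Let $\beta$ be the fraction of letters with $g_c\ge1/2$. Since (2) holds for every candidate, the average of $\min(g_c,1-g_c)$ is at most $\eta$. Given $c'=c$, each task of $z'_K$ has law $D_{y_uc}$. Summing over the letters with $g_c\ge1/2$ gives
$$\Pr{}'\big[\omega'\le\omega\ \text{ and }\ h=b\text{ on }z'_K\big]\ge\beta\Phi-\Delta-2^J\eta.\tag{4}$$

On the event in (4), $h$ is consistent with the resampled tuple, and no consistent candidate has higher priority. Take $\eta\le2^{-J}\tau^2/4$. If $\beta,\Phi\ge\tau$ and $\Delta\le\tau^2/4$, then (4) is at least $\tau^2/2$. By (3), $h$ is then stable at $K$.

Given $(\mathcal F,z_K)$, each leaf below $u''$ has law $D_{y_u}$. So if $\beta<\tau$, the conditional probability that $h=b$ at some such leaf is at most $2^J(\tau+\eta)$.

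The total failure probability is at most $\tau+4\eta/\tau^2+2^J(\tau+\eta)$, which we can make smaller than $\delta$. ∎

### C. Proof of Proposition 1

Put $e=\lceil\log_2(A+1)\rceil$ and $J_0=(A+1)(e+2)$. Take $J$ from Lemma 4. The number of choices of $(P,\sigma,u,u')$ depends only on $t$ and $J$. Choose $\delta$, then $\tau$, then $\eta$, so that Lemma 3 and all instances of Lemma 5 hold together with probability at least $1/2$. The parameter $B$ is a constant, and hence
$$B^{J\Lambda}\le w_{\max}^{O(1)}.\tag{5}$$

**Step 1: finding a stable pattern.** Fix a forest on which these lemmas hold, and take the copies from Lemma 4. A *block of height $j$* is the set of leaves of a copy below one of its nodes of height $j$. A *$j$-chain* is a family of disjoint labeled blocks of height $j$ such that:

- within each tree, the labels alternate from left to right;
- each tree has a block labeled by the value of $h^*$ on that tree;
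- some candidate equals the label on every leaf of every block.

The $t$ copies, labeled by $h^*$, form a $J_0$-chain. By Lemma 4, every chain has at most $t+A$ blocks.

Given a $j$-chain with $j\ge e+2$, divide each block into its four quarters, from left to right. In each of the first and fourth quarters, choose $A+1$ disjoint blocks of height $j-e-2$, and pick one leaf from each. The leaves picked in one quarter form a *cluster*. Give them the label of the original block.

Let $(P,\sigma)$ consist of all these labeled leaves. Then $|P|<k_0$. The candidate $h=\operatorname{top}(z_P,\sigma)$ exists, and it is accurate by Lemma 3. It has at most $A$ changes. So in every first and fourth quarter, it equals the prescribed label throughout one of the $A+1$ smaller blocks.

Suppose $h$ is not stable at some cluster, with label $b$. By symmetry, assume that the cluster lies in a first quarter. Apply Lemma 5 to the lowest common ancestor, in the original tree, of the first and second quarters. It shows that $h=1-b$ throughout the second quarter.

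This block therefore contains three blocks of height $j-e-2$ on which $h$ equals $b$, $1-b$, $b$, in that order. Keep these three, and keep one correctly labeled smaller block inside every other block. The result is a $(j-e-2)$-chain with two more blocks.

This can happen at most $A/2$ times, and $J_0$ leaves enough height throughout. The process thus ends with a pattern whose selected candidate is accurate and stable at every cluster.

**Step 2: from stability to a common candidate.** There are only constantly many choices of $P$, its clusters and $\sigma$. One fixed choice therefore succeeds with probability at least a constant $c_1>0$. Let it have $r$ leaves and $s\ge2$ clusters.

Let $G$ be the set of $r$-tuples $x$ for which $\operatorname{top}(x,\sigma)$ exists, is accurate and is stable at every cluster. By (3),
$$D^r(G)\ge\gamma:=c_1B^{-J\Lambda r}.$$
Define
$$G_h=\{x\in G:\operatorname{top}(x,\sigma)=h\},\qquad p_h=D^r\{x:h\in\operatorname{Top}(x,\sigma)\}.$$
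By stability, every projection of $G_h$ that omits one cluster has measure at most $p_h/\rho$. So (F5) gives $D^r(G_h)\le(p_h/\rho)^{s/(s-1)}$.

Let $p$ be the largest $p_h$ over accurate $h$. Since $\sum_hp_h\le\kappa$, summing gives
$$\gamma\le\rho^{-s/(s-1)}\,\kappa\,p^{1/(s-1)}.$$
Hence $p\ge\rho^s(\gamma/\kappa)^{s-1}$. Together with (5), this proves the proposition. ∎

### D. Proof of Theorem 4

Let $w_{\max}=\lceil N\rceil+8$. All priorities are at most $w_{\max}$, except with probability $2^{-8}$.

Fix a set of candidates and a level $j$. Given that more than $\kappa$ of them have priority at least $j$, the probability that none has higher priority is at most $2^{-\kappa}$. By (F1), tuples of length below $k_0$ define only $2^{O(N)}$ sets of consistent candidates. A union bound over these sets and over $j\le w_{\max}$ shows that Proposition 1 applies with $\kappa=O(N)$, with probability at least $0.95$. Fix such priorities.

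Let $h^*$ minimize $R$. Let $f(g)$ be the probability that a worker selects $g$, and let $f(o)$ be the probability of item $o$. By Proposition 1, some accurate $h$ satisfies
$$f(h)\ge\vartheta:=\frac{(\kappa w_{\max})^{-C_0}}{k_02^{k_0}\kappa}\ge N^{-O(1)}.$$
This value of $\vartheta$ depends only on $d$, $\alpha$ and $N$. The selection uses neither the answers nor $x_k$, so it is independent of $(x_k,a_k)$. Therefore $f(g,1)=f(g)R(g)$ for all $g$.

Each $\hat f(o)$ is unbiased for $f(o)$. Put $\xi=\alpha\vartheta/8$. By Hoeffding's inequality, all $2|H|$ estimates are within $\xi$ of their means with probability at least $0.95$, provided that
$$m\ge\frac{2\ln(80|H|)}{\xi^2\tanh^2(\epsilon/2)}.$$
This holds when $m\ge N^C/\epsilon^2$ for a suitable $C$.

On this event, $h$ passes the threshold in the last step of the algorithm. Every $g$ that passes satisfies
$$\left|\frac{\hat f(g,1)}{\hat f(g)}-R(g)\right|\le\frac{\xi}{\vartheta/2}=\frac\alpha4.$$
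Thus $R(\hat h)\le R(h)+\alpha/2\le R(h^*)+\alpha$. ∎

## VI. Related Work

Sun et al. [1] introduced the sparse, NULL-protecting setting that motivates this paper. They consider numerical answers and unweighted error, whereas we consider binary answers and weight tasks by $D$. We do not rely on their matrix factorization guarantee, which fails when a NULL becomes an answer. For example, take one factor, profiles $(1,1)$ and Laplace noise $Y$. The answers $(0,\mathrm{NULL})$ and $(0,0)$ give fitted profiles $-Y$ and $-Y/2$, whose likelihood ratio is unbounded.

The closest results are [3] and [4]. Feldman and Ghazi [3] relate LDP with $k$ examples per user to $k$-wise statistical queries. They separate $k$ from $k+1$ using hyperplanes over finite fields, whose VC dimension exceeds $k$. Theorem 1 instead applies when $k$ is quadratic in the dimension on the support. Ghazi, Kumar and Manurangsi [4] need only $O(N)$ users, fewer than Theorem 4, but their workload grows with the representation dimension of the class. Other work with several examples per user treats the central model [12] or particular estimation problems [13]. Stemmer and Tsfadia [14] give lower bounds for centrally private learning at constant VC dimension.

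Several ingredients come from earlier work.

- Selection by shared priorities is a form of min-hashing [15], and correlated sampling was used for privacy in [4].
- Proposition 1 is a global stability statement in the sense of Bun, Livni and Moran [16].
- Guessing labels to obtain a cover follows Hopkins, Kane, Lovett and Mahajan [17].
- The one-bit frequency estimator is standard [18].
- Lemma 2 is a basic regularity argument for VC classes [19].
- Lemma 4 adapts bounded alternation along indiscernible sequences [20] to trees.
- Ramsey theory was used for privacy lower bounds in [21]. Here it supports an upper bound.

## VII. Conclusion

For binary truth inference with independently drawn tasks and VC dimension at most $d$ on the crowd's support, $\Theta(d^2)$ answers per worker are necessary and sufficient, in the worst case, for a number of workers polynomial in $\log|H|$. Above the threshold, one bit and one round suffice. Below it, neither interaction nor per-answer privacy removes the obstruction.

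Two questions remain. If the VC dimension is bounded on the entire task universe, Theorem 4 still applies, but we do not know whether a quadratic workload is necessary. It is also open whether the exponent $C(d)$ can be brought close to the linear lower bound of Theorem 2.

## References

[1] H. Sun, B. Dong, H. Wang, T. Yu, Z. Qin. Truth inference on sparse crowdsourcing data with local differential privacy. arXiv:1808.08181, 2018.

[2] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[3] V. Feldman, B. Ghazi. On the power of learning from $k$-wise queries. *ITCS*, 2017.

[4] B. Ghazi, R. Kumar, P. Manurangsi. User-level private learning via correlated sampling. arXiv:2110.11208, 2021.

[5] N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972. P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 1983.

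[6] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[7] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[8] M. Bodirsky, D. Piguet. Finite trees are Ramsey under topological embeddings. arXiv:1002.1557, 2010. See also K. Milliken. A Ramsey theorem for trees. *J. Combin. Theory A*, 1979.

[9] L. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. *Bull. AMS*, 1949. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.

[10] H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

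[11] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

[12] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. arXiv:2309.12500, 2023.

[13] A. Kent, T. Berrett, Y. Yu. Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923, 2024.

[14] U. Stemmer, E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.

[15] A. Broder. On the resemblance and containment of documents. *SEQUENCES*, 1997.

[16] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. *FOCS*, 2020.

[17] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

[18] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

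[19] L. Lovász, B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*, 2010.

[20] P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

[21] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
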